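# Sparse Acceleration of Composite Objectives Needs Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the accelerated exponentiated update of Shao, Sivrikaya and Albayrak can be made to deliver the sparse solutions that motivate it. With randomisation it can. Adding one rounding step makes every query and the output $s$-sparse, and the error for losses that are smooth in the $\ell_1$ norm is $\mathcal O(\ln d/T^2+1/s)$ after $T$ gradients. Our main result is that the randomness cannot be removed. Every method that uses $T$ gradients and $b$ random bits, and returns a point with at most $d/2$ non-zero entries, has worst-case error $\Omega(1/(T+b))$. This holds for every convex regulariser, even if the method may query dense points and is given a minimiser. The Frank–Wolfe algorithm is therefore optimal, up to an absolute constant, among all deterministic methods with sparse output, and improving on it at accuracy $\epsilon$ takes $\Omega(1/\epsilon)$ random bits. The results extend to low-rank matrices and to Hölder smooth losses.

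## 1 Introduction

Sparse models, and sparse explanations of models, are often computed by solving

$$
\min_{x\in\mathbb R^d}\ l(x)+\lambda_1\|x\|_1+\frac{\lambda_2}{2}\|x\|_2^2\qquad\text{s.t.}\quad \|x\|_1\le D,
$$

where the convex loss $l$ is accessed through its gradients. The $\ell_1$ penalty and the constraint are there to make the solution sparse. For matrices, the nuclear norm takes their place and promotes low rank.

Shao et al. (2022) treat such problems with an optimistic exponentiated update. They keep the penalty inside the update, because linearising it would destroy sparsity. They then accelerate the method by averaging its iterates. For losses that are smooth in the $\ell_1$ or nuclear norm, this gives the error $\mathcal O(\ln d/T^2)$. The guarantee, however, concerns the average, and nothing bounds its support or rank. The conditional gradient method (**CG**) of Frank and Wolfe (1956) has the opposite properties: its output is $T$-sparse, but its error is $\mathcal O(1/T)$. Can one method be both accelerated and sparse?

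This paper shows that the answer depends on how much randomness is available. We state the results here for an $M$-smooth loss and $\lambda_2=0$.

First, we insert an unbiased rounding step into the averaging scheme. The resulting algorithm only queries points with at most $s$ non-zero entries, and its expected error is

$$
\mathcal O\Big(MD^2\Big(\frac{\ln d}{T^2}+\frac1s\Big)\Big).
$$

The second term is the error of the best $s$-sparse point in the worst case, so the rounding errors do not accumulate. The algorithm needs neither $M$ nor $T$, and it accepts stochastic gradients.

Second, we prove that every method with $T$ queries and $b$ random bits whose output has at most $d/2$ non-zero entries suffers the error

$$
\Omega\Big(\frac{MD^2}{T+b}\Big).
$$

There is no restriction on the queries or on the computation between them. For $b=0$, no penalty, thresholding rule or refitting stage can beat the rate of **CG**. For $b>0$, queries and bits add rather than multiply. A method that reaches accuracy $\epsilon$ with $o(1/\epsilon)$ gradients needs $\Omega(1/\epsilon)$ bits, even if it reuses them in every iteration. This number of bits is optimal when $s$ is proportional to $d$, and optimal up to a factor $\ln(d/s)$ in general.

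Section 2 discusses earlier work and Section 3 fixes the oracle model. Section 4 contains the algorithm and the lower bound. Section 5 derives methods that match the lower bound, and Section 6 lists what remains open. The paper is theoretical, and all proofs are in the appendices.

## 2 Related Work

Maurey's sampling argument (Pisier, 1981) turns a point of the $\ell_1$ ball into an $s$-sparse point at the cost $\mathcal O(1/s)$ in a smooth loss (Shalev-Shwartz et al., 2010). It can be applied after any dense method, but the queries then remain dense. Its deterministic counterparts, such as **CG** (Clarkson, 2010; Jaggi, 2013; Harchaoui et al., 2015) and the algorithm of Mirrokni et al. (2017), use one iteration per non-zero entry. Clarkson (2010) and Jaggi (2013) show that the error $1/s$ is unavoidable. Their bound limits methods that add one entry per gradient, but it does not exclude acceleration when $s\gg T$.

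Conditional gradient sliding (Lan and Zhou, 2016) is deterministic, accelerated and sparse. Its guarantee involves the Euclidean smoothness constant, which can be as large as $dM$. Our lower bound shows that no deterministic version with sparse output can replace this constant by $M$. The closest earlier algorithm to ours is that of Dubois-Taine et al. (2022), who accelerate **CG** by averaging randomly sampled vertices. Their analysis contains a variance factor that equals $d$ for the $\ell_1$ norm. Garber (2025) obtains linear rates with sparse updates under additional assumptions, including sparse minimisers. The averaging scheme that we modify is due to Cutkosky (2019) and Joulani et al. (2020). Acceleration without knowledge of the Hölder exponent was developed by Nesterov (2015).

Lower bounds for deterministic methods use resisting oracles (Nemirovski and Yudin, 1983). Guzmán and Nemirovski (2015) smooth a maximum of shifted linear functions and obtain $\Omega(1/(T^2\ln T))$ on the $\ell_1$ ball. Bounds for randomised methods fix a random instance in advance (Diakonikolas and Guzmán, 2020; Loginov et al., 2026) and so do not depend on the number of random bits. Randomisation is known to help for finite sums (Woodworth and Srebro, 2016) and for non-smooth non-convex problems (Jordan et al., 2023). We know of no earlier separation, or trade-off between bits and gradients, for sparse minimisation of a single smooth convex function.

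Our resisting oracle keeps the shifted maximum of Guzmán and Nemirovski (2015). We smooth it with a maximum of two arguments, a device also used by Bai (2026). Two further ingredients come from other fields. One is the optimality condition of log-optimal portfolios and maximum likelihood mixtures (Bell and Cover, 1988; Lindsay, 1983). The other is the idea of rewinding a corrupted interaction (Schulman, 1992).

## 3 Preliminary

Let $\mathbb X$ be $\mathbb R^d$, or $\mathbb R^{m,n}$ with $d=\min\{m,n\}$. For vectors, $\|x\|_0$ is the number of non-zero entries. For matrices, $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the rank and the nuclear, Frobenius and spectral norms. We abbreviate $a_1+\dots+a_t$ by $a_{1:t}$.

Every $x\in\mathbb X$ has an expansion $x=\sum_{i=1}^d\sigma_i(x)E_i$. For vectors, $\sigma_i(x)=|x_i|$ and $E_i$ is a signed coordinate vector. For matrices, it is the singular value decomposition (**SVD**). In both cases, $\sum_i v_iE_i$ has the same values of $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_2$ as $v\in\mathbb R^d$, and

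$$
\|\sigma(x)-\sigma(y)\|_1\le\|x-y\|_1. \tag{1}
$$

For matrices, (1) is the inequality of Mirsky (1960).

Write $\mathcal B_l(x,y)=l(x)-l(y)-\langle\nabla l(y),x-y\rangle$. For $p\in(1,2]$, we call a differentiable convex function $l:\mathbb X\to\mathbb R$ *$(p,M)$-smooth* if

$$
\mathcal B_l(x,y)\le\frac Mp\|x-y\|^p\qquad\text{for all }x,y\in\mathbb X.
$$

The norm is $\|\cdot\|_1$ unless stated otherwise. We minimise $f=l+r$ over $\mathcal K=\{x:\|x\|_1\le D\}$, where $r:\mathbb X\to\mathbb R$ is a known convex function.

For $T\ge1$ and $b\ge0$, a *$(T,b)$-method* first draws a seed $\omega$ from a fixed distribution with finite support and Shannon entropy at most $b$ bits. An example is a string of $b$ fair bits. Given $\omega$, the method is deterministic. It queries $(l(x),\nabla l(x))$ at $T$ adaptively chosen points of $\mathbb X$ and returns a point $y$. Deterministic methods have $b=0$. The minimax error is

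$$
\mathcal E(T,s,b)=\inf\ \sup_l\ \Big(\mathbb E f(y)-\min_{\mathcal K}f\Big).
$$

The supremum is over $(p,M)$-smooth losses. The infimum is over $(T,b)$-methods that always return $y\in\mathcal K$ with $\|y\|_0\le s$.

## 4 Algorithms and Analysis

We use the entropy-like regulariser of Shao et al. (2022),

$$
\psi(x)=\sum_{i=1}^d\Big((\sigma_i(x)+\beta)\ln\Big(\frac{\sigma_i(x)}{\beta}+1\Big)-\sigma_i(x)\Big).
$$

By their Theorem 3, $\psi$ is $\frac1{2(D+d\beta)}$-strongly convex on $\mathcal K$ with respect to $\|\cdot\|_1$. The vector case is its restriction to diagonal matrices. We take $\beta=D/d$, which gives the modulus $1/(4D)$. Throughout, we set

$$
a_t=t,\qquad \tau_t=\frac{a_t}{a_{1:t}}=\frac2{t+1},\qquad \Lambda=8D\sqrt{\ln(d+1)},\qquad \varepsilon_T=\frac{8M\Lambda^p}{T^{3p/2-1}}.
$$

### 4.1 Acceleration with Sparse Iterates

One could keep a dense average and query a sparse sample of it. That creates an inexact oracle, whose errors can accumulate under acceleration (Devolder et al., 2014). We instead round the average itself and continue from the rounded point.

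Fix $\theta=D/s$ and call a number *fractional* if it lies in $(0,\theta)$. Call $z\in\mathbb X$ *rounded* if at most one $\sigma_i(z)$ is fractional. Algorithm 1 is pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001), applied to the fractional values only.

> **Algorithm 1:** $\operatorname{round}(w)$
>
> 1. Expand $w=\sum_iv_iE_i$ with $v=\sigma(w)$.
> 2. List the indices of the fractional $v_i$ in decreasing order of $\min\{v_i,\theta-v_i\}$.
> 3. While at least two listed indices are still fractional, let $i,j$ be the first two, in this order.
>    - Set $\zeta_+=\min\{\theta-v_i,v_j\}$ and $\zeta_-=\min\{v_i,\theta-v_j\}$.
>    - Set $\zeta=\zeta_+$ with probability $\zeta_-/(\zeta_++\zeta_-)$, and $\zeta=-\zeta_-$ otherwise.
>    - Update $v_i\leftarrow v_i+\zeta$ and $v_j\leftarrow v_j-\zeta$.
> 4. Return $\sum_iv_iE_i$.

The next lemma shows that rounding is cheap near a point that is already rounded.

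**Lemma 1.** *Let $w\in\mathcal K$ and $z=\operatorname{round}(w)$. Then $z$ is rounded, $\|z\|_1=\|w\|_1$ and $\|z\|_0\le s$. For every rounded $z'$ and every $(p,M)$-smooth $l$,*

$$
\mathbb E\langle\nabla l(z),z-w\rangle\le16M\theta^{p-1}\|w-z'\|_1,\qquad \mathbb E\|z\|_2^2\le\|w\|_2^2+4\theta\|w-z'\|_1 .
$$

Algorithm 2 combines this step with adaptive optimistic online mirror descent (**AO-OMD**). Here $g_t$ is a stochastic gradient at $z_t$. Conditionally on everything before the query, it satisfies $\mathbb Eg_t=\nabla l(z_t)$ and $\mathbb E\|g_t-\nabla l(z_t)\|_\infty^2\le\nu^2$.

> **Algorithm 2:** Sparse acceleration
>
> Set $z_0=0$, query $g_0$, and choose $x_1\in\arg\min_{x\in\mathcal K}\langle g_0,x\rangle+r(x)$. For $t=1,2,\dots$:
>
> 1. $w_t\leftarrow(1-\tau_t)z_{t-1}+\tau_tx_t$.
> 2. $z_t\leftarrow\operatorname{round}(w_t)$.
> 3. Query $g_t$ at $z_t$ and set $e_t\leftarrow a_t(g_t-g_{t-1})$.
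> 4. $\alpha_{t+1}\leftarrow\big(\sum_{k\le t}\|e_k\|_\infty^2/\ln(d+1)\big)^{1/2}$.
> 5. Choose $x_{t+1}\in\arg\min_{x\in\mathcal K}\ \langle e_t+a_{t+1}g_t,x\rangle+a_{t+1}r(x)+\alpha_{t+1}\mathcal B_\psi(x,x_t)$.

The point $z_T$ is available after $T$ queries. The auxiliary points $x_t$ and $w_t$ may be dense, but the loss is never evaluated there.

**Theorem 1.** *Let $l$ be $(p,M)$-smooth and $r=\lambda_1\|\cdot\|_1+\frac{\lambda_2}2\|\cdot\|_2^2$ with $\lambda_1,\lambda_2\ge0$. Then $z_t\in\mathcal K$ and $\|z_t\|_0\le s$ for all $t$, and for every $T\ge1$,*

$$
\mathbb Ef(z_T)-\min_{\mathcal K}f\le\varepsilon_T+\frac{4\Lambda\nu}{\sqrt T}+\frac{32MD^p}{s^{p-1}}+\frac{4\lambda_2D^2}{s}.
$$

*If step 2 is replaced by $z_t\leftarrow w_t$, the error bound holds without its last two terms.*

In the analysis, the rounding error of iteration $t$ has weight $a_{1:t}$. By Lemma 1 it is proportional to $\|w_t-z_{t-1}\|_1\le2Da_t/a_{1:t}$. The two factors $a_{1:t}$ cancel, which is why the errors do not accumulate.

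For vectors, the same proof applies when $\mathcal K$ is intersected with a box $|x_i|\le c_i$ with all $c_i\ge\theta$, because Algorithm 1 never leaves such a box.

### 4.2 Lower Bound for Methods with Few Random Bits

The lower bound uses only one property of sparse points: they are all far from the point with equal entries. It is an instance of a statement about arbitrary norms.

**Theorem 2.** *Let $u$ be a point of a finite-dimensional normed space and let $R>0$. Consider a $(T,b)$-method whose output always satisfies $\|y-u\|\ge R$. There is a loss $l$, $(p,M)$-smooth in this norm and minimised at $u$, such that*

$$
\mathbb E\,l(y)-l(u)\ge\frac{MR^p}{960\,(T+b)^{p-1}}.
$$

We describe the construction for $u=0$. A resisting oracle adds one linear function per query, shifted down so that earlier answers stay valid. To resist all seeds at once, we add a soft maximum of many linear functions. For $L>0$ and a finitely supported probability measure $\pi$ on the dual unit ball, define

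$$
S_\pi(x)=\frac1L\ln\int e^{L\langle g,x\rangle}\,d\pi(g).
$$

This function is convex and $1$-Lipschitz, with $S_\pi(0)=0$. Its second derivative in a unit direction $v$ is $L$ times a variance of $\langle g,v\rangle$, so it is at most $L$.

A soft maximum of $2^b$ functions can lose an amount of order $b/L$. Shifting by that amount in every round would give only $\Omega(1/(Tb))$ for $p=2$. The next lemma chooses $\pi$ so that this loss is paid once.

**Lemma 2.** *Let $X=X(\omega)$ be a point that depends on the seed. There is a measure $\pi$ such that*

1. $\mathbb E[\|X\|-S_\pi(X)]\le b/L$,
2. *$\Pr[S_{\pi'}(X)\ge S_\pi(X)+h/L]\le e^{-h}$ for every measure $\pi'$ and every $h>0$.*

By the second claim, no function added later can exceed $S_\pi$ by much on more than a small fraction of the current queries. A shift of $3/L$ per round therefore protects most answers.

We combine the functions with a one-sided smooth maximum. Let $\chi(t)=t-(1-e^{-Lt})/L$ for $t\ge0$ and $\chi(t)=0$ for $t<0$, and define

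$$
G\oplus H=G+\chi(H-G-3/L).
$$

**Lemma 3.** *Let $S_0=0$ and let $S_1,S_2,\dots$ be functions of the form $S_\pi$. Put $F_0=0$ and $F_j=S_0\oplus(S_1\oplus(\cdots\oplus S_j))$. Then*

1. *$F_j$ is $1$-Lipschitz and $(2,5L)$-smooth, with $F_j\ge0=F_j(0)$;*
2. *$F_j\ge S_i-4i/L$ for $i\le j$;*
3. *if $i\le j$ and $S_k(x)<S_i(x)+3(k-i)/L$ for all $i<k\le j$, then $F_j=F_i$ in a neighbourhood of $x$.*

The smoothness constant does not grow with $j$. Some answers are still changed in each round, and discarding the affected seeds could lose almost all of them. We instead rewind each affected seed to its earliest endangered query. The expected loss per round is below $1/8$ of a query, so $3T$ rounds suffice. Appendix B gives the full argument.

**Corollary 1.** *For every convex $r$ and $1\le s<d$,*

$$
\mathcal E(T,s,b)\ge\Big(1-\frac sd\Big)^p\frac{MD^p}{960\,(T+b)^{p-1}}.
$$

All the hard objectives share one minimiser, which the method may know in advance. The whole cost therefore lies in making the solution sparse. The proof also applies to every oracle whose answer depends only on $l$ in an arbitrarily small neighbourhood of the query.

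For $b=0$ and $r=0$, the hard objective can be chosen to have a minimiser with $\|x\|_0\le3T+1$ as well (Appendix B.4). The deterministic bound thus survives the promise that a sparse minimiser exists.

## 5 Derived Algorithms

This section shows how far Corollary 1 is tight. We take exact gradients and $r=\lambda_1\|\cdot\|_1$ with $\lambda_1\ge0$. By Theorem 1, Algorithm 2 without rounding is a deterministic method with error at most $\varepsilon_T$. We call it the *dense method*.

### 5.1 Sparsification with Few Random Bits

The following stratified version of Maurey's argument uses the alias decomposition of Walker (1977).

**Lemma 4.** *Let $w\in\mathcal K$, and let $k,s$ be integers with $1\le k\le s/4$ and $s\le d$. Using $k\lceil\log_2(4d/s)\rceil$ fair bits and no queries, one can draw $z$ with $\|z\|_1=\|w\|_1$ and $\|z\|_0\le s$ such that, for every $(p,M)$-smooth $l$,*

$$
\mathbb El(z)\le l(w)+\frac{2MD^p}{k^{p-1}}.
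$$

We can run either **CG** or the dense method followed by Lemma 4. Choosing the one with the better guarantee gives the following bounds.

**Theorem 3.** *For $1\le s\le d/2$,*

$$
\frac{MD^p}{3840\min\{s,\,T+b\}^{p-1}}\le\mathcal E(T,s,b)\le\frac{104\,MD^p}{\min\{s,\,T+b/\ln(d/s)\}^{p-1}}+\varepsilon_T .
$$

*For deterministic methods,*

$$
\frac{MD^p}{3840\min\{s,T\}^{p-1}}\le\mathcal E(T,s,0)\le\frac{8MD^p}{\min\{s,T\}^{p-1}}.
$$

Fix $p$, let $MD^p=1$, and let $s\le d/2$ be a sufficiently large multiple of $\epsilon^{-1/(p-1)}$. Deterministic methods then need $\Theta(\epsilon^{-1/(p-1)})$ gradients. Algorithm 2 needs $\mathcal O(\epsilon^{-2/(3p-2)})$, up to a power of $\ln d$. The gap is quadratic for $p=2$, and the ratio of the exponents tends to infinity as $p\to1$.

### 5.2 Deterministic Acceleration with a Few Zeros

A deterministic method can keep the accelerated rate if it only has to produce a few zeros. It runs the dense method and then applies **CG** to the smallest entries.

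**Corollary 2.** *For integers $T\le k\le d/2$,*

$$
\mathcal E(T,d-k,0)\ge\frac{M(kD/d)^p}{960\,T^{p-1}},\qquad \mathcal E(2T,d-k,0)\le\frac{32M(kD/d)^p}{T^{p-1}}+\varepsilon_T .
$$

Suppose that $4\ln d\le T\le d^{2/3}$. The largest fraction of zeros that a deterministic method can guarantee with error $\mathcal O(\varepsilon_T)$ is then of order $\sqrt{\ln d/T}$.

## 6 Conclusion

The accelerated exponentiated update can keep all its queries sparse or of low rank, and it pays only the unavoidable approximation error for doing so. It needs randomness, as does every other method: in the worst case, a sparse output of accuracy $\epsilon$ for a smooth loss costs $\Omega(1/\epsilon)$ gradients and random bits combined.

Three questions remain open here. The bounds of Theorem 3 differ by the factor $\ln(d/s)$ in the number of bits, and we prove no lower bound for the term $\varepsilon_T$ inherited from the dense problem. We have not minimised the number of bits used by Algorithm 2, whose queries are sparse too. Finally, the hard losses are not quadratic, and the trade-off for least squares may be different.

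## Appendix A Missing Proofs of Section 4.1

### A.1 Proof of Lemma 1

Each step of Algorithm 1 preserves $v_i+v_j$, keeps both values in $[0,\theta]$ and makes at least one of them non-fractional. Hence $z$ is rounded and $\|z\|_1=\|w\|_1\le s\theta$. If $z$ had more than $s$ non-zero values, then $s$ of them would be at least $\theta$ and another would be positive. This is impossible, so $\|z\|_0\le s$.

Write $z-w=\sum_k\Delta_k$, where $\Delta_k=\zeta(E_i-E_j)$ is the change in step $k$, and $\Delta_k=0$ after termination. These are martingale differences with $\|\Delta_k\|_1=2|\zeta|\le2\theta$.

Let $\delta(v)$ be the distance from $v$ to $\{0\}\cup[\theta,\infty)$. Conditionally on the past,

$$
\mathbb E|\zeta|=\frac{2\zeta_+\zeta_-}{\zeta_++\zeta_-}\le2\min\{\zeta_+,\zeta_-\}\le2\delta(v_j).
$$

At any time, at most one previously used index is fractional, and it precedes all unused indices of the list. The second index $j$ is therefore always unused, and it is never the head of the list. It follows that

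$$
\mathbb E\sum_k\|\Delta_k\|_1\le4\Big(\sum_i\delta(\sigma_i(w))-\max_i\delta(\sigma_i(w))\Big)\le4\|w-z'\|_1. \tag{2}
$$

The last step uses (1), the $1$-Lipschitz continuity of $\delta$, and the fact that $\delta(\sigma_i(z'))=0$ for all but at most one $i$.

Convexity gives $\langle\nabla l(z),z-w\rangle\le l(2z-w)-l(z)$ and $\mathbb El(z)\ge l(w)$. Since $2z-w=w+\sum_k2\Delta_k$, Lemma 5(2) and (2) yield

$$
\mathbb E\langle\nabla l(z),z-w\rangle\le\frac{2^pM}p\,\mathbb E\sum_k\|\Delta_k\|_1^p\le\frac{2^{2p-1}}pM\theta^{p-1}\cdot4\|w-z'\|_1 .
$$

The first bound of the lemma follows from $2^{2p-1}/p\le4$.

For the second bound, we have $\mathbb E\|z\|_2^2-\|w\|_2^2=\mathbb E\sum_k\|\Delta_k\|_2^2$ and $\|\Delta_k\|_2^2=2\zeta^2\le\theta\|\Delta_k\|_1$. Apply (2) again. ∎

### A.2 Proof of Theorem 1

We first record the regret bound of **AO-OMD** with explicit constants. The argument follows Joulani et al. (2017) and Shao et al. (2022).

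**Proposition 1.** *For every $x\in\mathcal K$ and every sequence $\{g_t\}$,*

$$
\mathcal R_{1:T}:=\sum_{t=1}^Ta_t\big(\langle g_t,x_t-x\rangle+r(x_t)-r(x)\big)\le\Lambda\Big(\sum_{t=1}^T\|e_t\|_\infty^2\Big)^{1/2}.
$$

*Proof.* Put $\mu_t=a_t(\langle g_{t-1},\cdot\rangle+r)$, so that

$$
\mathcal R_{1:T}=\sum_{t=1}^T\big(\langle e_t,x_t-x\rangle+\mu_t(x_t)-\mu_t(x)\big).
$$

The regret does not involve $x_{T+1}$, so in this proof we may define that point with $\mu_{T+1}=0$. We have $\mu_1(x_1)\le\mu_1(x)$. The optimality of $x_{t+1}$ gives

$$
\langle e_t,x_{t+1}-x\rangle+\mu_{t+1}(x_{t+1})-\mu_{t+1}(x)\le\alpha_{t+1}\big(\mathcal B_\psi(x,x_t)-\mathcal B_\psi(x,x_{t+1})-\mathcal B_\psi(x_{t+1},x_t)\big).
$$

On $\mathcal K$ we have $\|\nabla\psi\|_\infty\le\ln(d+1)$, and hence

$$
\mathcal B_\psi(x,y)\le\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\le4D\ln(d+1).
$$

Strong convexity gives, with the convention $0/0=0$,

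$$
\langle e_t,x_t-x_{t+1}\rangle-\alpha_{t+1}\mathcal B_\psi(x_{t+1},x_t)\le2D\|e_t\|_\infty^2/\alpha_{t+1}.
$$

Since $\alpha_t$ is non-decreasing, summation yields

$$
\mathcal R_{1:T}\le4D\ln(d+1)\,\alpha_{T+1}+2D\sum_{t=1}^T\frac{\|e_t\|_\infty^2}{\alpha_{t+1}}.
$$

The first term is half of the claimed bound. The second is at most the other half, because $\sum_tc_t/\sqrt{c_{1:t}}\le2\sqrt{c_{1:T}}$ for $c_t\ge0$. ∎

*Proof of Theorem 1.* Feasibility and sparsity follow from Lemma 1 by induction. Let $x$ minimise $f$ over $\mathcal K$. By convexity and the identity $a_{1:t}w_t=a_{1:t-1}z_{t-1}+a_tx_t$,

$$
\begin{aligned}
&a_{1:t}l(z_t)-a_{1:t-1}l(z_{t-1})-a_tl(x)\\
&\quad\le\langle\nabla l(z_t),a_t(z_t-x)+a_{1:t-1}(z_t-z_{t-1})\rangle-a_{1:t-1}\mathcal B_l(z_{t-1},z_t)\\
&\quad=a_t\langle\nabla l(z_t),x_t-x\rangle+a_{1:t}\langle\nabla l(z_t),z_t-w_t\rangle-a_{1:t-1}\mathcal B_l(z_{t-1},z_t).
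\end{aligned}
$$

We also have $a_{1:t}r(w_t)\le a_{1:t-1}r(z_{t-1})+a_tr(x_t)$.

Apply Lemma 1 conditionally on the past, with $z'=z_{t-1}$. Since $\|w_t-z_{t-1}\|_1\le2\tau_tD$, we obtain

$$
a_{1:t}\,\mathbb E\big[\langle\nabla l(z_t),z_t-w_t\rangle+r(z_t)-r(w_t)\big]\le a_t\Gamma,\qquad\Gamma=32M\theta^{p-1}D+4\lambda_2\theta D.
$$

Without rounding, this holds with $\Gamma=0$. The point $x_t$ is fixed before $g_t$ is drawn, so $g_t$ may replace $\nabla l(z_t)$ in the expectation of $\langle\nabla l(z_t),x_t-x\rangle$. Summing over $t$ gives

$$
a_{1:T}\,\mathbb E[f(z_T)-f(x)]\le\mathbb E[\mathcal R_{1:T}-Y]+a_{1:T}\Gamma,\qquad Y=\sum_{t=2}^Ta_{1:t-1}\mathcal B_l(z_{t-1},z_t). \tag{3}
$$

Put $\rho_t=\|\nabla l(z_t)-\nabla l(z_{t-1})\|_\infty$ and $q=p/(p-1)\ge2$. Proposition 1 and the inequalities of Minkowski and Jensen give

$$
\mathbb E\mathcal R_{1:T}\le\Lambda\,\mathbb E\Big[\rho_1+\Big(\sum_{t=2}^Tt^2\rho_t^2\Big)^{1/2}\Big]+2\Lambda\nu T^{3/2}.
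$$

Lemma 5(1) and $\|z_1-z_0\|_1\le D$ imply $\rho_1\le(q/p)^{1/q}MD^{p-1}\le2M\Lambda^{p-1}$. For $t\ge2$ we have $t^2\le4a_{1:t-1}$, so Lemma 5(1) also gives $\sum_{t\ge2}t^2\rho_t^q\le4qM^{q-1}Y$. By Hölder's inequality with weights $t^2$, followed by Young's inequality,

$$
\Lambda\Big(\sum_{t=2}^Tt^2\rho_t^2\Big)^{1/2}\le\Lambda T^{3/2-3/q}\big(4qM^{q-1}Y\big)^{1/q}\le\frac{4^{p-1}}pM\Lambda^pT^{3-3p/2}+Y .
$$

As $4^{p-1}/p\le2$, we conclude that

$$
\mathbb E[\mathcal R_{1:T}-Y]\le4M\Lambda^pT^{3-3p/2}+2\Lambda\nu T^{3/2}.
$$

Insert this into (3), divide by $a_{1:T}\ge T^2/2$ and use $\theta=D/s$. ∎

## Appendix B Missing Proofs of Section 4.2

### B.1 Proof of Lemma 2

Let $P(\omega)>0$ be the probabilities of the seeds. As $\pi$ varies, the vectors $Z_\pi=(e^{LS_\pi(X(\omega))})_\omega$ fill the convex hull of the compact set

$$
\big\{(e^{L\langle g,X(\omega)\rangle})_\omega:\|g\|_*\le1\big\}.
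$$

This hull is compact and its points have positive coordinates. We can therefore choose $\pi$ maximising $\mathbb E\ln Z_\pi=L\,\mathbb ES_\pi(X)$.

For the first claim, pick $g_\omega$ in the dual unit ball with $\langle g_\omega,X(\omega)\rangle=\|X(\omega)\|$. Let $\pi_0$ be the distribution of $g_\omega$. Then

$$
S_{\pi_0}(X(\omega))\ge\|X(\omega)\|+\frac1L\ln P(\omega).
$$

Taking expectations gives $\mathbb ES_\pi(X)\ge\mathbb ES_{\pi_0}(X)\ge\mathbb E\|X\|-b\ln2/L$.

For the second claim, the derivative of $\mathbb E\ln((1-t)Z_\pi+tZ_{\pi'})$ at $t=0$ is non-positive by optimality. This says $\mathbb E[Z_{\pi'}/Z_\pi]\le1$, and Markov's inequality completes the proof. ∎

### B.2 Proof of Lemma 3

Fix $j$. Put $H_j=S_j$ and $H_i=S_i\oplus H_{i+1}$ for $i<j$, so that $F_j=H_0$. From $\max\{0,t-1/L\}\le\chi(t)\le\max\{0,t\}$ we get

$$
\max\{G,H-4/L\}\le G\oplus H\le\max\{G,H-3/L\}.
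$$

Downward induction gives

$$
\max_{i\le k\le j}\Big(S_k-\frac{4(k-i)}L\Big)\le H_i\le\max_{i\le k\le j}\Big(S_k-\frac{3(k-i)}L\Big). \tag{4}
$$

With $i=0$, this proves claim 2 and $F_j\ge0=F_j(0)$.

Claim 3 is trivial for $i=j$. For $i<j$, its hypothesis and (4) give $H_{i+1}-3/L<S_i$ near $x$. There we have $H_i=S_i$, and hence $F_j=F_i$.

It remains to prove convexity, Lipschitz continuity and smoothness. Restrict all functions to a line with unit direction. We show by downward induction that $H_i'$ is Lipschitz, that $|H_i'|\le1$, and that $0\le H_i''\le5L$ almost everywhere. This holds for $H_j=S_j$.

Let $W=H_{i+1}-S_i-3/L$ and $\gamma=\chi'(W)\in[0,1)$. Then $|W'|\le2$, the function $\gamma$ is Lipschitz, and

$$
H_i'=(1-\gamma)S_i'+\gamma H_{i+1}'.
$$

So $H_i'$ is Lipschitz and $|H_i'|\le1$. Where $W>0$, we have $\gamma'=L(1-\gamma)W'$. Where $W\le0$, the function $\gamma$ attains its minimum, so $\gamma'=0$ whenever it exists. Thus $0\le\gamma'W'\le4L(1-\gamma)$ almost everywhere, and

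$$
0\le H_i''=(1-\gamma)S_i''+\gamma H_{i+1}''+\gamma'W'\le(1-\gamma)L+5\gamma L+4(1-\gamma)L=5L.\qquad∎
$$

### B.3 Proof of Theorem 2

Translate so that $u=0$, and set

$$
N=3T,\qquad L=\frac{24(T+b)}R,\qquad\kappa=\frac M{2(5L)^{p-1}}.
$$

By Lemma 3 and Lemma 5(3), every $\kappa F_j$ is $(p,M)$-smooth and minimised at $0$.

The *run* of a seed on a loss is the infinite sequence consisting of its $T$ queries, followed by its output repeated forever. Each point of a run is determined by the seed and by the oracle's answers at the earlier points.

**Construction.** For $j=1,\dots,N$ we define points $X_j(\omega)$, a function $S_j$ that does not depend on the realised seed, and sets $I_j(\omega)\subseteq\{1,\dots,j\}$. Start with $I_0(\omega)=\emptyset$. Stage $j$ has three steps.

1. Let $X_j(\omega)$ be point number $|I_{j-1}(\omega)|+1$ of the run of $\omega$ on $\kappa F_{j-1}$.
2. Let $S_j$ be the function that Lemma 2 gives for $X_j$. This defines $F_j$. For $1\le i<j$, say that $j$ *disturbs* $i$ at $\omega$ if
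$$
S_j(X_i(\omega))\ge S_i(X_i(\omega))+3(j-i)/L.
$$
3. If $j$ disturbs no element of $I_{j-1}(\omega)$, put $I_j(\omega)=I_{j-1}(\omega)\cup\{j\}$. Otherwise, let $i_0$ be the smallest disturbed element and put $I_j(\omega)=\{i\in I_{j-1}(\omega):i<i_0\}$.

The maps $\omega\mapsto X_i(\omega)$ are never changed after stage $i$.

**Consistency.** We claim that, for every $\omega$ and $j$, the points $X_i(\omega)$ with $i\in I_j(\omega)$, in increasing order of $i$, form an initial segment of the run of $\omega$ on $\kappa F_j$.

This is trivial for $j=0$. Assume it for $j-1$. The set $I_j\setminus\{j\}$ is an initial segment of $I_{j-1}$, so it labels an initial segment of the run on $\kappa F_{j-1}$. A removed label never returns. Hence no stage $k$ with $i<k\le j$ disturbs an element $i$ of this set.

By Lemma 3(3), $F_j=F_i=F_{j-1}$ near each such $X_i(\omega)$. The runs on $\kappa F_{j-1}$ and $\kappa F_j$ therefore share this initial segment, the answers on it, and the next point. If $j\in I_j$, that next point is $X_j(\omega)$. This proves the claim.

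**Progress.** If stage $j$ rewinds to $i_0$, then all labels in $(I_{j-1}\cup\{j\})\setminus I_j$ lie between $i_0$ and $j$. In all cases,

$$
|I_{j-1}|+1-|I_j|\le\sum_{i<j}(j-i+1)\,\mathbf 1\{j\text{ disturbs }i\}.
$$

Lemma 2(2) for $X_i$ holds for every $\pi'$, and in particular for the measure defining $S_j$. So $j$ disturbs $i$ with probability at most $e^{-3(j-i)}$. The expectation of the right side is thus at most

$$
\sum_{k\ge1}(k+1)e^{-3k}=(1-e^{-3})^{-2}-1<\frac18 .
$$

Summing over $j$ gives $\mathbb E|I_N|\ge7N/8$. Let $J(\omega)$ consist of the elements of $I_N(\omega)$ after the first $T$. Then $\mathbb E|J|\ge7N/8-T\ge N/2$.

**Value at the output.** Take $l=\kappa F_N$, and let $y(\omega)$ be the output on this loss. Put $\delta_i=\|X_i\|-S_i(X_i)$. Then $\delta_i\ge0$, and $\mathbb E\delta_i\le b/L$ by Lemma 2(1).

For $i\in J$, consistency gives $X_i=y$, so $\|X_i\|\ge R$. By Lemma 3(2),

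$$
F_N(y)\ge S_i(X_i)-4N/L\ge R-4N/L-\delta_i .
$$

Sum over $i\in J$ and use $F_N\ge0$ and $|J|\le N$ to get

$$
NF_N(y)\ge|J|\,(R-4N/L)-\sum_{i=1}^N\delta_i .
$$

Since $4N/L\le R/2$, the factor of $|J|$ is positive. Taking expectations yields

$$
\mathbb EF_N(y)\ge\frac R2-\frac{6T+b}L\ge\frac R4 .
$$

Consequently,

$$
\mathbb El(y)-l(0)\ge\frac{\kappa R}4=\frac{MR^p}{8\,(120(T+b))^{p-1}}\ge\frac{MR^p}{960\,(T+b)^{p-1}}.\qquad∎
$$

### B.4 Proof of Corollary 1

Let $u=u_d\in\mathcal K$ be the point defined in Lemma 6. By that lemma, $\|y-u\|_1\ge(1-s/d)D$ whenever $\|y\|_0\le s$.

Fix $v\in\partial r(u)$. Running the given method on $l=l_0-\langle v,\cdot\rangle$ defines a $(T,b)$-method for the loss $l_0$. Take $l_0$ from Theorem 2 for this method, with $R=(1-s/d)D$. Then $l$ is $(p,M)$-smooth, and

$$
f(x)-f(u)\ge l_0(x)-l_0(u)\ge0\qquad\text{for all }x.
$$

So $u$ minimises $f$, and the bound follows. ∎

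We also justify the remark on sparse minimisers. If $b=0$, the point mass at a norming functional of $X$ satisfies both claims of Lemma 2. With this choice, $l_0$ depends on only $3T$ linear forms. The point $u_d$ is an average of points of $\mathcal K$ with $\|x\|_0=1$. By Carathéodory's theorem, a convex combination of at most $3T+1$ of these points has the same values of the linear forms as $u_d$. It therefore minimises $l_0$ too.

## Appendix C Missing Proofs of Section 5

### C.1 Proof of Lemma 4

Let $Q=2^{\lceil\log_2(4d/s)\rceil}$ and $W=\|w\|_1$. Partition $\{1,\dots,d\}$ into $kQ$ possibly empty blocks of size at most $\lceil d/(kQ)\rceil$. We decompose

$$
\sigma(w)=\sum_{i=1}^k\sum_{j=1}^Qv^{ij},
$$

where each $v^{ij}\ge0$ has mass $W/(kQ)$ and is supported on at most two blocks. To do this, repeatedly take all the mass of the lightest remaining block, top it up to $W/(kQ)$ from the heaviest, and remove the lightest block. This is always possible, because the remaining blocks have average mass $W/(kQ)$.

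Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,Q\}$. Put $v=Q\sum_iv^{ij_i}$ and $z=\sum_hv_hE_h$, where the $E_h$ come from the expansion of $w$. Then $\|z\|_1=W$ and $\|z\|_0\le2d/Q+2k\le s$.

The difference $z-w$ is a sum of $k$ independent centred terms, each of norm at most $2D/k$. Lemma 5(2) and $2^p/p\le2$ give the claim. ∎

### C.2 Proofs of Theorem 3 and Corollary 2

We use the known rate of **CG** for Hölder smooth losses (see Nesterov, 2018) and include its short proof.

**Proposition 2.** *Let $\mathcal C$ be compact and convex with $\|\cdot\|_1$-diameter at most $2R$, and let $z_0\in\mathcal C$. Choose $x_t\in\arg\min_{x\in\mathcal C}\langle\nabla l(z_{t-1}),x\rangle+r(x)$ and set $z_t=(1-\tau_t)z_{t-1}+\tau_tx_t$. Then $z_k$ is a convex combination of $x_1,\dots,x_k$, and*

$$
f(z_k)-\min_{\mathcal C}f\le\frac{8MR^p}{k^{p-1}}.
$$

*Proof.* The first claim follows from $\tau_1=1$. Let $h_t=f(z_t)-\min_{\mathcal C}f$. Smoothness and convexity give

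$$
h_t\le(1-\tau_t)h_{t-1}+\frac Mp(2R\tau_t)^p.
$$

Multiply by $a_{1:t}$ and sum to obtain $a_{1:k}h_k\le2MR^p\sum_{t\le k}t\,\tau_t^{p-1}\le4MR^pk^{3-p}$. Finally, $a_{1:k}\ge k^2/2$. ∎

*Proof of Theorem 3.* Corollary 1 gives the lower bound $MD^p/(3840(T+b)^{p-1})$. For the bound in terms of $s$, we adapt the example of Clarkson (2010) and Jaggi (2013). Let

$$
F(x)=\max_{\|g\|_\infty\le1}\Big(\langle g,u_{2s}-x\rangle-\frac D{4s}\|g\|_2^2\Big).
$$

This function is non-negative and $1$-Lipschitz, and it vanishes at $u_{2s}$. By conjugate duality it is $(2,2s/D)$-smooth for $\|\cdot\|_2$, and hence for $\|\cdot\|_1$. Lemma 6 gives $F(y)\ge D/4$ whenever $\|y\|_0\le s$. Scale $F$ as in Lemma 5(3) and subtract a subgradient of $r$ at $u_{2s}$ as in Appendix B.4. Every $s$-sparse point then has error at least $MD^p/(16s^{p-1})$. This proves both lower bounds.

On $\mathcal C=\mathcal K$, the points in Proposition 2 can be chosen with $\|x_t\|_0\le1$. Running $k_1=\min\{s,T\}$ steps proves the deterministic upper bound.

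For the general upper bound, put

$$
k_2=\Big\lfloor\min\Big\{\frac s4,\ \frac b{\lceil\log_2(4d/s)\rceil}\Big\}\Big\rfloor .
$$

If $k_2\le k_1$, use **CG**. Otherwise, run the dense method and apply Lemma 4 with $k=k_2$, which leaves $r$ unchanged. In both cases the error is at most $\varepsilon_T+8MD^p/\max\{k_1,k_2\}^{p-1}$.

Since $d/s\ge2$, we have $\lceil\log_2(4d/s)\rceil\le6\ln(d/s)$. Hence

$$
\min\{s,\,T+b/\ln(d/s)\}\le k_1+6(k_2+1)\le13\max\{k_1,k_2\},
$$

and the claim follows. ∎

*Proof of Corollary 2.* The lower bound is Corollary 1 with $s=d-k$.

For the upper bound, let $w=\sum_i\sigma_i(w)E_i$ be the output of the dense method after $T$ queries. Let $A$ index its $2k$ smallest values. Their sum is $W\le2kD/d$. The simplex

$$
\mathcal C=\sum_{i\notin A}\sigma_i(w)E_i+W\operatorname{conv}\{E_i:i\in A\}
$$

lies in $\mathcal K$, contains $w$ and has diameter at most $2W$. Since $r$ is constant on $\mathcal C$, the points $x_t$ in Proposition 2 can be taken to be vertices. After $T$ steps we have $\|z_T\|_0\le d-2k+T\le d-k$ and $f(z_T)\le f(w)+8MW^p/T^{p-1}$. ∎

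## Appendix D Technical Lemmata

The following standard facts hold for any norm.

**Lemma 5.** *Let $l$ be $(p,M)$-smooth and $q=p/(p-1)$.*

1. $\|\nabla l(x)-\nabla l(y)\|_*^q\le qM^{q-1}\mathcal B_l(x,y)$.
2. *For finitely many bounded martingale differences $\Delta_k$, we have $\mathbb El(w+\sum_k\Delta_k)\le l(w)+\frac Mp\sum_k\mathbb E\|\Delta_k\|^p$.*
3. *If $F$ is $1$-Lipschitz and $(2,L)$-smooth, then $\frac M{2L^{p-1}}F$ is $(p,M)$-smooth.*

*Proof.* (1) For every $v$,

$$
l(y)+\langle\nabla l(y),x+v-y\rangle\le l(x+v)\le l(x)+\langle\nabla l(x),v\rangle+\frac Mp\|v\|^p .
$$

Thus $\mathcal B_l(x,y)\ge\langle\nabla l(y)-\nabla l(x),v\rangle-\frac Mp\|v\|^p$. Maximise over $v$.

(2) Apply smoothness to one increment at a time. The linear terms have mean zero.

(3) With $\rho=\|x-y\|$, we have

$$
\mathcal B_F(x,y)\le\min\{2\rho,L\rho^2/2\}\le(2\rho)^{2-p}(L\rho^2/2)^{p-1}=2\cdot4^{1-p}L^{p-1}\rho^p .
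$$

It remains to note that $4^{1-p}\le1/p$. ∎

**Lemma 6.** *Let $s<k\le d$. Let $u_k$ be the vector, or the diagonal matrix, whose first $k$ (diagonal) entries equal $D/k$ and whose other entries vanish. If $\|y\|_0\le s$, there is a $g$ with*

$$
\|g\|_\infty=1,\qquad\|g\|_2^2=k-s,\qquad\langle g,u_k-y\rangle=(k-s)D/k .
$$

*Proof.* For vectors, take the indicator of $k-s$ of the first $k$ coordinates on which $y$ vanishes.

For matrices, the span of the first $k$ coordinate vectors meets $\ker y$ in dimension at least $k-s$. Let $\Pi$ be the orthogonal projector onto a $(k-s)$-dimensional subspace of this intersection, and put $g=\frac kDu_k\Pi$. Then $g$ has exactly $k-s$ non-zero singular values, all equal to $1$. Moreover, $\langle g,u_k\rangle=(k-s)D/k$, and $\langle g,y\rangle=0$ because $y\Pi=0$. ∎

## References

Bai, C. S. (2026). Tight lower bounds under matched high-order Hölder smoothness and uniform convexity. arXiv:2611.05527.

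Bell, R., Cover, T. M. (1988). Game-theoretic optimal portfolios. *Management Science*, 34(6).

Clarkson, K. L. (2010). Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4).

Cutkosky, A. (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.

Deville, J.-C., Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1).

Devolder, O., Glineur, F., Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146.

Diakonikolas, J., Guzmán, C. (2020). Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21.

Dubois-Taine, B., Bach, F., Berthet, Q., Taylor, A. (2022). Fast stochastic composite minimization and an accelerated Frank–Wolfe algorithm under parallelization. arXiv:2205.12751.

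Frank, M., Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Garber, D. (2025). First-order sparse convex optimization: Better rates with sparse updates. arXiv:2506.19075.

Guzmán, C., Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1).

Harchaoui, Z., Juditsky, A., Nemirovski, A. (2015). Conditional gradient algorithms for norm-regularized smooth convex optimization. *Mathematical Programming*, 152.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M. (2023). Deterministic nonsmooth nonconvex optimization. *COLT*.

Joulani, P., György, A., Szepesvári, C. (2017). A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. *ALT*.

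Joulani, P., Raj, A., György, A., Szepesvári, C. (2020). A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*.

Lan, G., Zhou, Y. (2016). Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2).

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11(1).

Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Mirrokni, V., Paes Leme, R., Vladu, A., Wong, S. C. (2017). Tight bounds for approximate Carathéodory and beyond. *ICML*.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11.

Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

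Nesterov, Y. (2015). Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152.

Nesterov, Y. (2018). Complexity bounds for primal-dual methods minimizing the model of objective function. *Mathematical Programming*, 171.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schulman, L. J. (1992). Communication on noisy channels: A coding theorem for computation. *FOCS*.

Shalev-Shwartz, S., Srebro, N., Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6).

Shao, W., Sivrikaya, F., Albayrak, S. (2022). Optimistic optimisation of composite objective with exponentiated update. arXiv:2208.04065.

Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.

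Walker, A. J. (1977). An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3(3).

Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
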